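\documentclass{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}

\title{Deciding Positive Definiteness through Shifted Solves without Eigenvalue Estimates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Neuenhofen showed that a randomized method can decide whether a regular symmetric matrix is positive definite, using a number of shifted linear solves that grows logarithmically with the condition number. A ``no'' comes with a certificate, and a false ``yes'' is very unlikely.

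We give a simpler, self-contained proof of this result by changing the iteration. We apply Cayley transforms to one random vector and watch its length. If the length fails to decrease, the answer is ``no''. If it becomes tiny, the answer is ``yes''. The proof needs no estimate of the spectrum, no bisection, and no convergence theorem for power iteration.
\end{abstract}

\subsubsection*{Brief Summary}
See Algorithm~\ref{algo} for the method and Theorem~\ref{thm:main} for its guarantees.

\section{Introduction}

This paper gives a short proof that a few shifted linear solves suffice to decide whether a symmetric matrix is positive definite.

The question arises, for instance, in the inertia correction of Newton-type methods. Neuenhofen \cite{Neu} showed that for regular symmetric matrices $\bA\in\R^{N\times N}$, of unknown condition number $\kappa$, there is a randomized method with the following properties:
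\begin{enumerate}
\item The answer ``no'' is accompanied by a vector $\bz\neq0$ with $\langle\bz,\bA\bz\rangle\le0$.
\item The answer is correct with probability $>1-10^{-6}$.
\item The method uses $\cO(\log N)$ products with $\bA$ and, with probability $>1-10^{-9}$, it uses $\cO\big(\log N\cdot(\log\kappa)^2\cdot\log\log(1+\kappa)\big)$ shifted solves.
\end{enumerate}
We prove this with one product and $\cO\big(\log(N/\delta)\cdot\log(2\kappa)\big)$ solves, for any failure probability $\delta\le1/2$. We also meet the sharper explicit count of solves from which the third property is derived in \cite{Neu}.

\bigskip

The two closest earlier arguments both estimate eigenvalues.

The first is that of \cite{Neu}. It encloses the spectrum by power iterations with $\bA^2$ and $\bA^{-2}$, passes to an auxiliary matrix, and bisects. Each bisection step is a further power iteration. It is justified by a theorem of Kuczy\'nski and Wo\'zniakowski \cite{KW}, provided that all earlier steps have succeeded. The failure probabilities must then be balanced against the number of steps.

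The second is the shrinking inverse power method of Garber and Hazan \cite[Section~3]{GH}, which was designed for leading eigenvectors. They observed that one random starting vector can serve all shifts. Their argument still needs an initial bound on the spectrum, a convergence theorem for power iteration, and an induction showing that the shift never enters the spectrum.

There are also tests that use only products with $\bA$ \cite{HMAS,NSW}. Their cost bounds grow like a power of $\kappa$, so they do not give the above result.

\bigskip

Much of the work in \cite{Neu,GH} goes into keeping the shift on the safe side of the spectrum. This work disappears if we iterate with the Cayley transform $(\bA-s\bI)(\bA+s\bI)^{-1}$, which also costs one solve. Wherever the shift $s>0$ lies, this map damps the components that belong to positive eigenvalues and amplifies those that belong to negative ones. So the iterate can become tiny only if the negative part of the starting vector was tiny. The choice of shifts affects nothing but the running time, and we can afford to try wider and wider ranges of them blindly.

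The ingredients are classical. Products of Cayley factors with geometrically spaced shifts come from the ADI method \cite{PR}, and our update is the residual recurrence of low-rank ADI; see \cite[Section~2]{Kue}. Cayley transforms are a standard means of finding unstable eigenvalues; see \cite{CGS}. Bounding eigenvalues through the overlap of a random vector with a fixed eigenvector is an idea of Dixon \cite{Dix}, and doubling an unknown parameter is folklore. Our contribution is to combine these with two stopping rules that make spectral estimates unnecessary.

\bigskip

Section~\ref{sec:prelim} contains two elementary lemmas. Section~\ref{sec:method} states the method and proves the theorem. Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Problem statement}
A regular (i.e., invertible) symmetric matrix $\bA\in\R^{N\times N}$ is given, and we have to decide whether it is positive definite. As in \cite{Neu}, arithmetic is exact, and we count products with $\bA$ and solves with matrices $\bA+s\bI$, which may be indefinite. Probabilities refer to the random choice made by the method, for a fixed $\bA$.

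\paragraph{Notation}
We write $\|\cdot\|$ for the $2$-norm and $\kappa:=\|\bA\|\cdot\|\bA^{-1}\|$. Every vector splits orthogonally as $\bx=\bx_++\bx_-$, where $\bx_+$ and $\bx_-$ collect its components in the eigenspaces of the positive and the negative eigenvalues of $\bA$.

Following \cite{Neu}, $\bb:=B_N$ means that $\bb$ is drawn uniformly from the unit sphere of $\R^N$, that is, $\bb$ is a normalized standard Gaussian vector. The only probability estimate we need is a standard one, cf.\ \cite{Dix}.

\begin{lem}[Random start]\label{lem:start}
Let $\bu$ be a fixed unit vector, $0<t\le1/2$, and $\bb:=B_N$. Then $|\langle\bb,\bu\rangle|\le t$ has probability less than $t\sqrt N$.
\end{lem}

\begin{proof}
Write the Gaussian vector as $\xi\bu+\bh$ with $\bh\perp\bu$, so that $\xi$ is standard normal and independent of $\bh$. The event reads $\xi^2\le t^2(\xi^2+\|\bh\|^2)$, which implies $|\xi|\le\frac{2}{\sqrt3}\,t\,\|\bh\|$. The density of $|\xi|$ is at most $\sqrt{2/\pi}$, and $\mathbb E\|\bh\|\le\sqrt N$. Conditioning on $\bh$ bounds the probability by $\sqrt{8/(3\pi)}\cdot t\sqrt N<t\sqrt N$.
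\end{proof}

\subsection{Cayley step}

Let $s>0$ be such that $\bA+s\bI$ is regular. The \emph{step with shift $s$} maps $\bx$ to $\by$, where
\[
\bz:=(\bA+s\bI)^{-1}\bx,\qquad \by:=\bx-2s\bz=(\bA-s\bI)\bz .
\]
It multiplies the component of $\bx$ in the eigenspace of an eigenvalue $\lambda$ by
\[
r_s(\lambda):=\frac{\lambda-s}{\lambda+s}.
\]

\begin{lem}[Cayley step]\label{lem:step}
Whenever the steps are defined, the following hold:
\begin{enumerate}
\item[(i)] $\|\bx\|^2-\|\by\|^2=4s\,\langle\bz,\bA\bz\rangle$.
\item[(ii)] $|r_s(\lambda)|$ is at most $1$ for $\lambda>0$, and at least $1$ for $\lambda<0$.
\item[(iii)] If $s\le|\lambda|\le4s$, then $|r_s(\lambda)\,r_{4s}(\lambda)|$ is at most $1/9$ for $\lambda>0$, and at least $9$ for $\lambda<0$.
\end{enumerate}
\end{lem}

\begin{proof}
For (i), expand $\|\bA\bz+s\bz\|^2-\|\bA\bz-s\bz\|^2$. For (ii) and (iii) it suffices to treat $\lambda>0$, because $r_s(-\lambda)=1/r_s(\lambda)$. Then (ii) is clear, and (iii) follows from $\lambda^2+4s^2\ge4s\lambda$:
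\[
\frac{(\lambda-s)(4s-\lambda)}{(\lambda+s)(4s+\lambda)}
=\frac{5s\lambda-(\lambda^2+4s^2)}{5s\lambda+(\lambda^2+4s^2)}\le\frac19 .\qedhere
\]
\end{proof}

\section{The Simplified Method}\label{sec:method}

\paragraph{Overview}
The method applies Cayley steps to a random unit vector $\bb$ until the length of the iterate either fails to decrease or becomes tiny. We first describe the order of the shifts. Then we state the algorithm and analyze it.

\subsection{Sweeps of Shifts}

Fix a positive integer $k$, and put $\varepsilon:=9^{-k}$ and $c:=\|\bA\bb\|$. For $L=2,4,8,\dots$, \emph{sweep $L$} consists of $k$ steps with each of the $L$ shifts
\[
s=2^jc,\qquad j\text{ odd},\quad |j|<L .
\]

With probability one, all these steps are defined. Indeed, if $\bA+2^jc\,\bI$ is singular, then $4^j\|\bA\bb\|^2-\lambda^2\|\bb\|^2=0$ for some eigenvalue $\lambda$. Since $j\ne0$, this quadratic form in $\bb$ does not vanish at the eigenvectors of $\lambda$. Its zeros therefore form a null set. We discard these countably many null sets.

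Call sweep $L$ \emph{wide} if $L\ge\log_2(2\kappa)$. This notion is used only in the analysis.

\begin{cor}[Wide sweep]\label{cor:sweep}
A wide sweep multiplies $\|\bx_+\|$ by at most $\varepsilon$, and $\|\bx_-\|$ by at least $1/\varepsilon$.
\end{cor}

\begin{proof}
Let $\lambda$ be an eigenvalue. Both $c$ and $|\lambda|$ lie between $1/\|\bA^{-1}\|$ and $\|\bA\|$, so they differ by a factor of at most $\kappa\le2^{L-1}$. Hence $|\lambda|$ lies between two consecutive shifts $s$ and $4s$ of the sweep. Apply Lemma~\ref{lem:step}(iii) to the $k$ pairs of steps with these shifts, and (ii) to all other steps.
\end{proof}

\subsection{Complete Method}

\begin{algorithm}[ht]
\caption{Test for positive definiteness}\label{algo}
\begin{algorithmic}[1]
\Procedure{Test}{$\bA,\delta$}
  \State $k:=\lceil\log_9(2\sqrt N/\delta)\rceil$, \quad $\varepsilon:=9^{-k}$
  \State $\bb:=B_N$, \quad $c:=\|\bA\bb\|$, \quad $\bx:=\bb$
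  \For{each step of the sweeps $L=2,4,8,\dots$, with its shift $s$,}
    \State $\bz:=(\bA+s\bI)^{-1}\bx$, \quad $\by:=\bx-2s\bz$
    \State \textbf{if} $\|\by\|\ge\|\bx\|$ \textbf{then return} ``no'' and $\bz$
    \State \textbf{if} $\|\by\|\le2\varepsilon$ \textbf{then return} ``yes''
    \State $\bx:=\by$
  \EndFor
\EndProcedure
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:main}
Let $\bA\in\R^{N\times N}$ be regular and symmetric, $0<\delta\le1/2$, and $k=\lceil\log_9(2\sqrt N/\delta)\rceil$. With probability one, Algorithm~\ref{algo} is well defined and satisfies:
\begin{enumerate}
\item[(a)] If it answers ``no'', then $\bz\ne0$ and $\langle\bz,\bA\bz\rangle\le0$.
\item[(b)] It stops after one product with $\bA$ and fewer than $8k\log_2(2\kappa)$ solves.
\end{enumerate}
Moreover:
\begin{enumerate}
\item[(c)] With probability $>1-\delta$, it decides correctly whether $\bA$ is positive definite and uses fewer than $4k\log_2(2\kappa)$ solves.
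\end{enumerate}
\end{thm}

The next two paragraphs prove the theorem. By the choice of $k$ we have $2\varepsilon\le\delta/\sqrt N\le1/2$. The stopping rules and Lemma~\ref{lem:step}(ii) show that throughout the run
\begin{equation}\label{eqn:inv}
2\varepsilon<\|\bx\|\le1\qquad\text{and}\qquad\|\bb_-\|\le\|\bx_-\|\le\|\by_-\| .
\end{equation}

\paragraph{Correctness and probability}
If the answer is ``no'', then $\langle\bz,\bA\bz\rangle\le0$ by Lemma~\ref{lem:step}(i), and $\bz\neq0$ because $\bx\ne0$. This proves (a), so ``no'' is never wrong. If the answer is ``yes'', then $\|\bb_-\|\le\|\by\|\le2\varepsilon$ by \eqref{eqn:inv}. Hence a wrong answer requires the event
\[
F:\qquad\text{$\bA$ has a negative eigenvalue and }\|\bb_-\|\le2\varepsilon .
\]
By Lemma~\ref{lem:start}, applied to a unit eigenvector of such an eigenvalue, $F$ has probability less than $2\varepsilon\sqrt N\le\delta$.

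\paragraph{Number of solves}
Let sweep $W$ be the first wide one, so that $W\le2\log_2(2\kappa)$. Suppose the algorithm completes it without stopping. At that moment, Corollary~\ref{cor:sweep} and \eqref{eqn:inv} give
\[
\|\bx_-\|\ge\|\bx\|-\|\bx_+\|>2\varepsilon-\varepsilon=\varepsilon
\qquad\text{and}\qquad
\|\bb_-\|\le\varepsilon\,\|\bx_-\|\le\varepsilon .
\]
In particular, $F$ has occurred. Also, completing the next sweep would give $\|\bx_-\|>1$, which contradicts \eqref{eqn:inv}. So the algorithm stops in sweep $2W$ at the latest, and outside $F$ it stops in sweep $W$ at the latest. The sweeps up to $L$ take $k\,(2+4+\dots+L)<2kL$ solves. This proves (b) and (c).\qed

\paragraph{Comparison with the original bounds}
Taking $\delta=10^{-9}$ gives the three properties listed in the introduction. Explicitly, with probability $>1-10^{-9}$ the answer is correct and the number of solves is less than
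\[
(2.1\log_{10}N+43)\cdot\log_2(2\kappa).
\]
The explicit bound in \cite[Section~3.4]{Neu}, stated there with the same probability, is
\[
2\,\lceil2.9\log_{10}N+54.1\rceil+J\,\lceil2.9\log_{10}N+1.8\log_2J+40.3\rceil
\]
with $J=\lceil\log_2(3\kappa)\rceil$. Our bound is smaller for all $N$ and $\kappa$: it is below the first summand if $J=2$, and below the second if $J\ge3$.

\section{Conclusions}\label{sec:concl}

The result of \cite{Neu} follows from two monotone quantities. The length of the iterate decreases until a certificate appears, while the length of its negative part never decreases. A wrong answer requires a single event that concerns only the starting vector. The logarithmic bound on the cost holds even when that event occurs.

\paragraph{Further Directions and Open Questions}
The correctness argument does not use the order or the values of the shifts. Any positive shifts that give regular systems, such as the adaptive ones used in ADI \cite{Kue}, keep the certificate and the bound $\delta$ on wrong answers. We do not know whether such choices also keep the bound on the cost. Like \cite{Neu}, we have not treated rounding errors or inexact solves.

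\end{document}
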